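# Accumulated Low-Rank Updates in Federated Learning: Implicit Regularization and its Quasi-Polynomial Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning can save communication by training a low-rank adapter, merging it into the model, and starting a new one. Park and Klabjan built FedLoRU on this principle and hypothesized that it also regularizes, although merging leaves the rank of the model unconstrained. We prove this hypothesis in Gaussian matrix sensing and find its limit. With $N\ll d^2$ samples for a $d\times d$ target, FedAvg has relative error $1-o(1)$. FedLoRU, with adapters of any fixed rank, learns a rank-$s$ target from $sd\,\mathrm{polylog}(d)$ samples, even when each client holds one sample. When $N/(sd)$ is a power of $d$, it attains the minimax rate under label noise at a suitable stopping time. Without noise, and with many small clients, its training error decays exponentially while its relative test error stops at
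$$\exp\big(-\Theta(\log^2 d)\big).$$
The upper and lower bounds concern the same algorithm on the same random data. The analysis covers random resets, multiple local steps, client sampling and separate averaging of the two factors.

## 1 Introduction

In federated learning (FL; McMahan et al., 2017), clients train a common model without pooling their data. Two difficulties grow with the size of the system: messages become expensive, and each client has too little data to learn much alone. Low-rank adapters (Hu et al., 2022) address the first. FedLoRU (Park and Klabjan, 2024) periodically merges such adapters into the global model, so that small messages can build a model of high rank.

Park and Klabjan observed that FedLoRU outperforms full-rank FedAvg when clients are numerous, and attributed this to implicit regularization. Their supporting theory concerns Hessian spectra, the alignment of one gradient step, and stationarity in the factors. It does not bound the test error. The missing step is substantial. The usual reason that an adapter generalizes is that it has few parameters, but after enough merges the model can fit arbitrary labels.

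We study this question in matrix sensing, a standard model for implicit regularization. The regularization survives accumulation, but not perfectly. A merged adapter points in slightly wrong directions, and later adapters must repair it. Each repair makes the error smaller and raises its rank. This continues for about $\log d$ generations, each gaining a power of $d$, until the rank is too large for the data to determine the error.

Our contributions are as follows.

1. We prove an oracle inequality for accumulated low-rank updates that remains valid through interpolation. It needs no spectral gap, condition number, penalty, or refitting of earlier adapters (Theorem 3.3).
2. We prove a matching error floor by a determinant argument (Theorem 3.5).
3. We show that FedLoRU satisfies the hypotheses of both results (Theorem 4.1).
4. We obtain its learning curve. After $t$ merges the relative error is $\min(t,N/d)^{-\Theta(\log d)}$ (Theorem 4.2).

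## 2 Related Work

**Accumulated and federated adapters.** Merging and resetting was introduced in ReLoRA (Lialin et al., 2023). Xia et al. (2024), Malinovsky et al. (2024) and Park and Klabjan (2024) give optimization guarantees for related schemes. Two works are closer to our question. Vandchali et al. (2025) analyze sequential rank-one regression, with errors that compound through singular-value gaps. Anantha et al. (2026) bound the generalization gap of boosted adapters by their total norm. Neither determines the error of the interpolant reached in an underdetermined problem. For full-rank local training of overparameterized linear models, see Zhu et al. (2024).

**Implicit regularization in matrix sensing.** Nuclear norm minimization recovers a rank-$s$ matrix exactly from $O(sd)$ Gaussian samples (Candès and Plan, 2011). For factorized gradient descent, see Li et al. (2018), Stöger and Soltanolkotabi (2021) and Soltanolkotabi et al. (2023) on small random initialization, and Stöger and Zhu (2025) on sample size linear in $s$ with spectral initialization. Recovery in these works uses factors of width at least $s$ that remain trainable throughout. Here the width can be one, and each adapter is frozen when it is merged.

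**Greedy approximation.** Exactly trained rank-one adapters give matching pursuit (Mallat and Zhang, 1993), whose worst-case rate over general dictionaries is a small power of the iteration count (Klusowski and Siegel, 2023). For sparse vectors, Luo et al. (2016) obtain better polynomial rates by counting how often a coordinate is selected again. Rank-one atoms form a continuum and need never repeat. Guarantees for greedy low-rank methods commonly refit the earlier atoms (Shalev-Shwartz et al., 2011; Khanna et al., 2017), which merging does not do.

Our proofs borrow several ideas. The conservation law for the factors is from Du et al. (2018), and the view of small initialization as a power method is from Stöger and Soltanolkotabi (2021). Our control of interpolation parallels the quotient property of Wojtaszczyk (2010). We also use a dyadic decomposition of Rademacher–Menshov type and a quantitative form of the counting argument of Odlyzko (1988).

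## 3 Analyzing Accumulated Low-Rank Updates

**Notation and problem setup.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. Fix a nonzero target $W^\star\in\mathbb R^{d\times d}$. Let $X_1,\dots,X_N$ be independent $d\times d$ matrices with independent standard Gaussian entries, and put
$$\mathcal XW=N^{-1/2}\big(\langle X_i,W\rangle\big)_{i\le N},\qquad y=\mathcal XW^\star+\xi,\qquad f(W)=\tfrac12\|y-\mathcal XW\|^2 .$$
The noise $\xi\sim\mathcal N(0,\nu^2I/N)$ is independent of the $X_i$, so each unnormalized label has noise variance $\nu^2$. The excess squared prediction error of $W$ is $\|W-W^\star\|^2$. Define
$$\rho=N/d,\qquad \ell=\log d,\qquad \mathrm{tail}_s=\Big(\sum_{i>s}\sigma_i(W^\star)^2\Big)^{1/2}.$$

Throughout, $\ell^8\le\rho\le d/\ell^4$, the adapter rank $r\ge1$ is fixed, and $d$ is sufficiently large. The constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$ and $\Theta$, depend only on $r$ and on the fixed exponents in the statement at hand. We call the data *regular* if they have the properties listed in Lemma A.1. This has probability at least $1-e^{-cd}$.

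Full-rank training provides the baseline.

**Proposition 3.1.** *For regular data, every $W\in\operatorname{span}(X_1,\dots,X_N)$ satisfies*
$$\|W-W^\star\|^2\ge(1-16N/d^2)\|W^\star\|^2 .$$

All gradients lie in this span. The proposition therefore covers FedAvg on $W$ started at zero, with any step sizes, local training lengths and participation pattern.

An *accumulation* is a sequence $W_0=0$, $W_{t+1}=W_t+\Delta_t$ for $t<T$, with $\operatorname{rank}\Delta_t\le r$. Its residual, residual norm and negative gradient are
$$z_t=y-\mathcal XW_t,\qquad R_t=\|z_t\|,\qquad G_t=\mathcal X^*z_t .$$

### 3.1 Regularizing Effect of Accumulation

We ask that each adapter make progress and be nearly stationary when it is merged.

**Assumption 3.2.** For all $t<T$,
$$R_t^2-R_{t+1}^2\ge\|G_t\|_2^2/12, \tag{A.1}$$
and every singular triple $(\sigma,u,v)$ of $\Delta_t$ with $\sigma>R_t/d$ satisfies
$$\|G_{t+1}v\|+\|G_{t+1}^\top u\|\le R_t/d. \tag{A.2}$$

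For regular data, both conditions hold if $\Delta_t$ minimizes $f(W_t+\Delta)$ over matrices of rank at most $r$.

**Theorem 3.3 (Implicit regularization).** *Let the data be regular and let Assumption 3.2 hold. Then $R_t\le e^{-ct/\rho}R_0$. Moreover, for all integers $1\le s\le\rho/\ell^8$ and $23rs\le t\le T$, with $\bar t=\min(t,\rho)$,*
$$\|W_t-W^\star\|\lesssim \mathrm{tail}_s+\nu\sqrt{\bar t/\rho}+\exp\!\Big(-c\log\frac\rho s\,\log\frac{\bar t}s\Big)\|W^\star\| . \tag{1}$$

The first two terms are approximation error and noise. The noise term remains $O(\nu)$ even when the model interpolates. The third term is the cost of freezing the adapters.

The proof, in Appendix A.2, counts the large singular values of the error. A stationary adapter removes one of them and creates only much smaller ones. An error of rank $m$ therefore shrinks by a factor of about $\sqrt{m/\rho}$ within $O(m)$ merges, while its rank grows by a constant factor.

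### 3.2 Error Floor of Accumulation

The third term in (1) is necessary as soon as each adapter has a polynomially small component in new directions. Let $T_0=\lceil\rho\ell^{5/2}\rceil$.

**Assumption 3.4.** We have $\Delta_t=R_tA_tB_t$, where $A_t\in\mathbb R^{d\times r}$, $B_t\in\mathbb R^{r\times d}$ and $\|A_t\|,\|B_t\|\lesssim1$. Let $P_t$ project onto the orthogonal complement of the columns of $W^\star,A_0,\dots,A_{t-1}$. Let $Q_t$ do the same for the rows of $W^\star,B_0,\dots,B_{t-1}$. For a fixed $q>0$ and all $t<\min(T,T_0)$,
$$\|P_tA_t\|_2\ge d^{-q},\qquad \sigma_r(B_tQ_t)\ge d^{-q}. \tag{A.3}$$

**Theorem 3.5 (Error floor).** *Let the data be regular, $\nu=0$, and $\operatorname{rank}W^\star\le\rho/\ell^8$. Under (A.1) and Assumption 3.4, for all $1\le t\le T$,*
$$\|W_t-W^\star\|\ge\exp\!\big(-C\log d\,\log(2\min(t,\rho))\big)\|W^\star\| .$$

The new components in (A.3) are measured relative to $R_t$, so they vanish as training converges. The floor arises from the growth of rank. The proof, in Appendix A.3, shows that the test error is at least the geometric mean of all earlier training residuals, up to a power of $d$. It therefore cannot follow their exponential decay for long.

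## 4 Federated Low-Rank Updates with Resets

### 4.1 FedLoRU Algorithm

The samples are divided among an even number $K$ of clients, with $n=N/K$ samples each. The division is arbitrary and may depend on the data, for example by sorting the labels. For $z\in\mathbb R^N$, let $z^{(k)}$ keep the coordinates of client $k$ and set the others to zero. The local loss is $f^{(k)}(W)=\frac K2\|(y-\mathcal XW)^{(k)}\|^2$, and $f$ is the average of these losses.

> **Algorithm 1. FedLoRU with random resets.**
>
> **Require:** rank $r$, local steps $E$, step size $\eta$, initial scale $\beta$, cycle parameter $\tau$.
>
> Set $W_0=0$. For cycles $t=0,\dots,T-1$:
>
> 1. The server computes $R_t=\sqrt{2f(W_t)}$ from one scalar per client.
> 2. It draws $A$ with independent $\mathcal N(0,\beta^2/d)$ entries, sets $B=0$, and draws $\tau_t$ uniformly from $\{\tau+1,\dots,2\tau\}$.
> 3. In each of $\tau_t$ rounds, it selects $K/2$ clients uniformly at random. Each takes $E$ gradient steps of size $\eta$ from $(A,B)$ on $g^{(k)}(A,B)=f^{(k)}(W_t+R_tAB)/R_t^2$. The server averages the returned $A$'s and $B$'s separately.
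> 4. With the final factors $(A_t,B_t)$, all clients set $W_{t+1}=W_t+R_tA_tB_t$.

This is the random-reset version of FedLoRU with full local batches. We have made three scheduling choices. The scaling factor and step size are normalized by the current residual, the initialization is small, and the cycle length is random. We use
$$\beta=d^{-50},\qquad \tau=\lceil d^{\,p}\rceil,\qquad \eta E=\tau^{-2/3},\qquad T=d^3, \tag{2}$$
where $E\ge1$ is arbitrary and $p\ge p_0(r)$ is any sufficiently large constant. None of these choices uses the rank or spectrum of $W^\star$.

### 4.2 Convergence and Generalization Analysis

**Theorem 4.1.** *Under (2), the following holds with probability at least $1-1/d$. The data are regular, and Algorithm 1 satisfies Assumption 3.2. It also satisfies Assumption 3.4, with $q=q(p)$, provided that*
$$\nu=0,\qquad \operatorname{rank}W^\star\le\rho/\ell^8,\qquad \sigma_{r+1}(W^\star)\ge d^{-10}\|W^\star\|,\qquad n\le d/\ell^4. \tag{3}$$

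The last two conditions say that one adapter cannot represent the target and that the clients are small. The proof is in Appendix B. Our main result follows.

**Theorem 4.2 (Test error of FedLoRU).** *Fix $a,b>0$ and an integer $s\ge1$ with $N\ge sd^{1+a}$. Run Algorithm 1 under (2). With probability at least $1-1/d$, we have $R_t\le e^{-ct/\rho}R_0$ for all $t\le T$, and the following statements hold.*

*(i) If $\nu\ge d^{-b}\|W^\star\|$, then after $t=\lceil Cs\rceil$ merges,*
$$\|W_t-W^\star\|^2\lesssim \mathrm{tail}_s^2+\nu^2sd/N .$$

*(ii) If $W^\star$ has rank $s$ and (3) holds, then for $\min(23rs^2,\rho)\le t\le T$,*
$$\frac{\|W_t-W^\star\|}{\|W^\star\|}=\min(t,\rho)^{-\Theta(\log d)} .$$
*In particular, the relative error is $\exp(-\Theta(\log^2d))$ for all $\rho\le t\le T$.*

*Proof.* We have $\log(\rho/s)\ge a\ell$. For (i), a large $C$ makes the last term of (1) at most $d^{-b-1}\|W^\star\|\le\nu\sqrt{s/\rho}$. For (ii), $\log(\bar t/s)\asymp\log\bar t$ in the stated range, so Theorems 3.3 and 3.5 match. ∎

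The rate $\nu^2sd/N$ is minimax for rank-$s$ targets (Candès and Plan, 2011). Neither $K$ nor $E$ appears in the error bounds.

For a concrete case, take a noiseless rank-two target with equal singular values, $N\approx d^{3/2}$, and one sample per client. FedAvg has relative error $1-o(1)$, while centralized nuclear norm minimization has error zero. Rank-one FedLoRU reaches a relative training residual of at most $e^{-cd^2}$ and a relative test error of $e^{-\Theta(\log^2d)}$.

## 5 Conclusion

In Gaussian matrix sensing, accumulated low-rank updates retain nearly the sample efficiency of a low-rank model. Freezing the adapters prevents exact recovery, but the resulting error is smaller than every inverse power of $d$ once the oversampling is polynomial.

The analysis has limits. The number of rounds per cycle is a large polynomial, and the step size is small enough to suppress client drift. We therefore do not explain the finite-budget crossover in $K$ seen in the experiments of Park and Klabjan. The lower bound obtains (A.3) from client sampling, and its constant depends on $p$. For exactly minimized adapters we prove the upper bound only.

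## Appendix A. Proofs of the Main Theorems

### A.1 Useful Lemmas

For a small absolute constant $c_0$, let $[z]$ be the norm of $z\in\mathbb R^N$ after deleting its $\lfloor c_0N\rfloor$ entries of largest magnitude. This function is 1-Lipschitz. Let $L_m$ be a best rank-$2m$ approximation of $W^\star$, and put
$$\xi_m=y-\mathcal XL_m,\qquad b_m=\mathrm{tail}_m+\nu\sqrt{m/\rho},\qquad m_0=\lceil\rho\ell^3\rceil,\qquad m_1=8(m_0+1).$$

**Lemma A.1 (Regular data).** *With probability at least $1-e^{-cd}$, all of the following hold.*

*(a) If $M,M'$ have rank at most $m\le\rho$, then*
$$|\langle\mathcal XM,\mathcal XM'\rangle-\langle M,M'\rangle|\lesssim\sqrt{m/\rho}\,\|M\|\|M'\|.$$

*(b) The operator norm of $\mathcal X$ is at most $d$, and $\|\mathcal XW^\star\|\le2\|W^\star\|$. For all $z$, we have $\|\mathcal X^*z\|\ge d\|z\|/(2\sqrt N)$, and hence $\|\mathcal X^*z\|_2\ge\|z\|/(2\sqrt\rho)$.*

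*(c) For all $M$, we have $\|M\|\lesssim\|\mathcal XM\|+\|M\|_*/\sqrt\rho$.*

*(d) For $1\le m\le\rho$, we have $\|\xi_m\|\lesssim\mathrm{tail}_m+\nu$ and $\sqrt m\,\|\mathcal X^*\xi_m\|_2\lesssim b_m$.*

*(e) If $z-z'=\mathcal XM$ and $\operatorname{rank}M\le c\rho$, then $\|M\|\le2([z]+[z'])$.*

*(f) Let $\mathcal S\subset\mathbb R^d$ be any subspace of dimension at most $m_0$, and let $v$ be any unit vector. Among any disjointly supported vectors $w\in\mathbb R^N$ with at most $d/8$ nonzero entries each, fewer than $m_1$ satisfy*
$$\operatorname{dist}\big((\mathcal X^*w)v,\mathcal S\big)<d^{-7}\|w\|.$$
*The same holds with $(\mathcal X^*w)^\top$ in place of $\mathcal X^*w$.*

*Proof.* We use the matrix deviation inequality (Vershynin, 2018, Section 9.1). For a standard Gaussian matrix $Z$ with $N'$ rows and a symmetric set of unit vectors of Gaussian width $\omega$, it gives
$$\sup_x\big|\|Zx\|-\sqrt{N'}\big|\le C(\omega+u)$$
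with probability at least $1-2e^{-u^2}$. Unit matrices of rank at most $m$ have width at most $2\sqrt{md}$. Taking $u=\sqrt{md}$ and polarizing gives (a).

For (e), apply the inequality after deleting any set of at most $2c_0N$ rows, with $u$ a small multiple of $\sqrt N$. For small $c_0$ there are at most $e^{u^2/2}$ such sets. Thus $\mathcal XM$ keeps norm at least $\|M\|/2$ after any such deletion. Now delete the coordinates removed in $[z]$ and in $[z']$.

Part (b) follows from chi-squared concentration and the fact that all singular values of an $N\times d^2$ standard Gaussian matrix lie in $d\pm2\sqrt N$ with probability at least $1-2e^{-N/2}$.

For (c), split the singular value decomposition of $M$ into consecutive blocks $M_1,M_2,\dots$ of $\lfloor c\rho\rfloor$ terms. Then $\sum_{i\ge2}\|M_i\|\lesssim\|M\|_*/\sqrt\rho$, and (a) gives $\|M_1\|\lesssim\|\mathcal XM\|+\sum_{i\ge2}\|M_i\|$.

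For (d), put $M=W^\star-L_m$. The first bound is chi-squared concentration. For unit $u,v$, the quantity $u^\top(\mathcal X^*\xi_m-M)v$ is an average of $N$ independent centered variables of subexponential norm $O(\|M\|+\nu)$. Bernstein's inequality and $1/4$-nets give $\|\mathcal X^*\xi_m-M\|_2\lesssim(\|M\|+\nu)/\sqrt\rho$. Finally, $\|M\|_2\le\mathrm{tail}_m/\sqrt m$.

For (f), we may assume $\dim\mathcal S=m_0$ and $\|w\|=1$. Let $\epsilon=d^{-7}$. Round $v$, an orthonormal basis of $\mathcal S$ (in spectral norm), and $m_1$ offending vectors $w$ to $\epsilon$-nets, without enlarging supports. The number of choices is at most
$$(3N/\epsilon)^{d(m_0+1)+dm_1/8}\le(3d^2/\epsilon)^{dm_1/4}.$$
By (b), each rounded distance is at most $5d\epsilon$. For a fixed choice, the projections of the vectors $\sqrt N(\mathcal X^*w)v$ onto $\mathcal S^\perp$ are independent standard Gaussians of dimension at least $d/2$. They are all this small with probability at most $(5d^2\epsilon)^{dm_1/2}$. The union bound is $(75/d)^{dm_1/4}$. The transposed statement is identical. ∎

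The data are regular from now on. In particular, $\|\mathcal XM\|\asymp\|M\|$ whenever $\operatorname{rank}M\le c\rho$.

*Proof of Proposition 3.1.* Write $W=\mathcal X^*z$. By (b),
$$\langle W,W^\star\rangle\le2\|z\|\|W^\star\|\le(4\sqrt N/d)\|W\|\|W^\star\|.$$
Expand $\|W-W^\star\|^2$ and minimize over $\|W\|$. ∎

**Lemma A.2 (Progress).** *(i) Let $G=\mathcal X^*z$ and $\operatorname{rank}Y\le r$. If $\|z\|^2-\|z-\mathcal XY\|^2\ge\|G\|_2^2/12$, then*
$$\|Y\|\asymp\|G\|_2\gtrsim\|z\|/\sqrt\rho,\qquad \langle G,Y\rangle\gtrsim\|G\|_2\|Y\|.$$
*(ii) Under (A.1), $R_t\le e^{-ct/\rho}R_0$, and $\|W_j-W_t\|\lesssim R_t$ for all $t\le j\le T$.*

*Proof.* The hypothesis of (i) reads $2\langle G,Y\rangle\ge\|\mathcal XY\|^2+\|G\|_2^2/12$. Combine this with $\langle G,Y\rangle\le\sqrt r\|G\|_2\|Y\|$ and Lemma A.1(a,b).

For (ii), part (i) gives $R_i^2-R_{i+1}^2\gtrsim\|\Delta_i\|R_i/\sqrt\rho\gtrsim R_i^2/\rho$. This proves the decay, and also gives $\|\Delta_i\|_*\lesssim\sqrt\rho\,(R_i-R_{i+1})$. Hence $\|W_j-W_t\|_*\lesssim\sqrt\rho R_t$. Since $\|\mathcal X(W_j-W_t)\|\le2R_t$, Lemma A.1(c) finishes the proof. ∎

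**Lemma A.3 (Training error and test error).** *Assume (A.1). Let $1\le m\le c\rho$ and $t\le j\le\min(T,23m)$. Put $F_j=L_m-W_j$ and $\Phi=\|W_t-W^\star\|+b_m$. Then*
$$\|F_j\|\lesssim\Phi,\qquad R_t^2-R_j^2\lesssim\Phi^2,\qquad R_t\lesssim\Phi+\nu,\qquad \|F_j\|\lesssim\sqrt m\,\|G_j\|_2+b_m .$$

*Proof.* We have $\operatorname{rank}F_j\lesssim m$, $\|F_t\|\le\Phi$, and
$$R_j^2-\|\xi_m\|^2=\|\mathcal XF_j\|^2+2\langle\mathcal X^*\xi_m,F_j\rangle .$$
By Lemma A.1(a,d), the first term on the right is comparable to $\|F_j\|^2$ and the second is $O(b_m\|F_j\|)$. The same holds at time $t$. Since $R_j\le R_t$, the first two claims follow. The third follows from $z_t=\mathcal XF_t+\xi_m$. The fourth follows from $\|\mathcal XF_j\|^2=\langle G_j-\mathcal X^*\xi_m,F_j\rangle$. ∎

### A.2 Proof of Theorem 3.3

**Lemma A.4 (One generation).** *Let Assumption 3.2 hold. Suppose that $\max(1,rt)\le m\le\rho/\ell^4$ and $t+22m\le T$. Then some $j\in[t,t+22m)$ satisfies*
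$$\|W_j-W^\star\|\lesssim\ell^{3/2}\sqrt{m/\rho}\;\|W_t-W^\star\|+b_m .$$

*Proof.* Use $F_j$ and $\Phi$ from Lemma A.3. If $\Phi=0$, take $j=t$. Otherwise choose a power of two $\Lambda\in[11m,22m)$, and let $I_0=\{t,\dots,t+\Lambda-1\}$. With $\Xi=\mathcal X^*\mathcal X-\mathrm{Id}$,
$$G_j=F_j+\Xi F_j+\mathcal X^*\xi_m .$$
The first two steps show that, over the whole window, the matrices $\Xi F_j$ are large in only a few directions.

*Step 1: a dyadic decomposition of the path.* For each dyadic subinterval $I$ of $I_0$, put $\mathcal E_I=\sum_{i\in I}\|\Delta_i\|^2$, and let $\pi(I)\in I$ minimize $\|\Delta_i\|$. By (A.1) and Lemmas A.2 and A.3,
$$\mathcal E_{I_0}\lesssim\Phi^2,\qquad \|G_{\pi(I)}\|_2\lesssim\sqrt{\mathcal E_I/|I|}.$$
Set $D_{I_0}=F_{\pi(I_0)}$. If $I$ has parent $J$, set $D_I=F_{\pi(I)}-F_{\pi(J)}$. Then $F_j=\sum_{I\ni j}D_I$.

When $I$ has parent $J$, we have $\|D_I\|_*\le\sum_{i\in J}\|\Delta_i\|_*\le\sqrt{r|J|\mathcal E_J}$. Therefore
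$$\|D_I\|^2\lesssim\|\mathcal XD_I\|^2=\langle G_{\pi(I)}-G_{\pi(J)},D_I\rangle\lesssim\mathcal E_J .$$
Also $\|D_{I_0}\|\lesssim\Phi$. There are $O(\ell)$ levels, so $\sum_I\|D_I\|^2\lesssim\ell\Phi^2$.

*Step 2: the large directions.* Let $S_I$ be the part of the singular value decomposition of $\Xi D_I$ with singular values above $\mu_0=C_1\Phi\sqrt{\ell/\rho}$. Testing $\Xi D_I$ against rank-$m$ matrices in Lemma A.1(a) gives
$$\mu_0^2\min(m,\operatorname{rank}S_I)\le\sum_{i\le m}\sigma_i(\Xi D_I)^2\lesssim\frac m\rho\|D_I\|^2 .$$
For large $C_1$, these minima sum over $I$ to at most $m/2$. None of them can then equal $m$, so $\sum_I\operatorname{rank}S_I\le m/2$.

Define $H_j=F_j+\sum_{I\ni j}S_I$. Then
$$\operatorname{rank}H_t\le\tfrac72m,\qquad \|G_j-H_j\|_2\le\mu:=C\Big(\frac{\ell^{3/2}\Phi}{\sqrt\rho}+\frac{b_m}{\sqrt m}\Big)\quad(j\in I_0).$$
Since $R_t\lesssim\Phi+\nu$, we also have $\mu\ge R_t/d$.

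*Step 3: counting large singular values.* Put $\lambda=C_2\mu$ with $C_2$ large, and define
$$\Psi(M)=\sum_i\min\big(1,\sigma_i(M)/\lambda\big).$$
By interlacing and by Mirsky's inequality $\sum_i|\sigma_i(M)-\sigma_i(M')|\le\|M-M'\|_*$,
$$|\Psi(M)-\Psi(M')|\le\min\big\{\operatorname{rank}(M-M'),\ \|M-M'\|_*/\lambda\big\}. \tag{4}$$

Suppose that $\|\Delta_j\|_2\ge\lambda$ for all $j\in I_0$. Fix $j$ with $j,j+1\in I_0$. Let $\Delta'=U\Sigma V^\top$ be the part of $\Delta_j$ with singular values above $R_j/d$, and put
$$H'=(I-UU^\top)H_{j+1}(I-VV^\top).$$
By (A.2), $\|H_{j+1}-H'\|_*\lesssim\mu$. Also $\|\Delta_j-\Delta'\|_*\lesssim\mu$. The matrices $H'$ and $\Delta'$ have orthogonal row spaces and orthogonal column spaces, so $\Psi(H'+\Delta')\ge\Psi(H')+1$. For large $C_2$, (4) now gives
$$\Psi(H_{j+1}+\Delta_j)\ge\Psi(H_{j+1})+\tfrac12 .$$

Since $F_j=F_{j+1}+\Delta_j$,
$$H_j-(H_{j+1}+\Delta_j)=\sum_{I\ni j}S_I-\sum_{I\ni j+1}S_I .$$
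After cancellation, each $S_I$ appears on the right for at most two values of $j$. The ranks of these differences therefore sum to at most $m$. Summing over $j$ and using (4) gives
$$\tfrac72m\ge\Psi(H_t)\ge\tfrac12(\Lambda-1)-m\ge4m,$$
a contradiction.

Thus some $j\in I_0$ has $\|G_j\|_2\lesssim\|\Delta_j\|_2<\lambda$. The last bound of Lemma A.3 and the inequality $\|L_m-W^\star\|\le b_m$ prove the lemma. ∎

*Proof of Theorem 3.3.* The decay of $R_t$ is Lemma A.2(ii). Put $s_i=(23r)^is$, and let $h$ be the largest integer with $s_h\le\min(t,\sqrt{s\rho})$. Then $h\ge1$ and $h\gtrsim\log(\bar t/s)$.

Start from $t_0=0$ and apply Lemma A.4 with $m=s_0,\dots,s_{h-1}$. This produces times $t_i$ with $rt_i\le s_i$, and every window ends by time $t$. Since $\rho/s\ge\ell^8$, each contraction factor is at most
$$C\ell^{3/2}(s/\rho)^{1/4}\le(s/\rho)^{1/20}\le\tfrac12 .$$
Hence
$$\|W_{t_h}-W^\star\|\le(s/\rho)^{h/20}\|W^\star\|+C\big(\mathrm{tail}_s+\nu\sqrt{\bar t/\rho}\big).$$

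It remains to pass from $t_h$ to $t$. If $t\le c\rho$, use the first bound of Lemma A.3 with $m=t$. Otherwise $\bar t\asymp\rho$, and Lemma A.2(ii), followed by Lemma A.3 with $m=s_h$, gives
$$\|W_t-W_{t_h}\|\lesssim R_{t_h}\lesssim\|W_{t_h}-W^\star\|+\mathrm{tail}_s+\nu .$$
In both cases (1) follows. ∎

### A.3 Proof of Theorem 3.5

**Lemma A.5 (Volume bound).** *Under Assumption 3.4, for $1\le t\le\min(T,T_0)$,*
$$\|W_t-W^\star\|_2\ge d^{-C}\Big(\prod_{j<t}R_j\Big)^{1/t}.$$

*Proof.* Let $\mathbf A$ have block columns $R_jP_0A_j$, and let $\mathbf B$ have block rows $B_jQ_0$, for $j<t$. Then $\mathbf{AB}=P_0(W_t-W^\star)Q_0$. Write $\operatorname{vol}_t(M)$ for the product of the $t$ largest singular values of $M$. This is the norm of the $t$-th exterior power, so it is submultiplicative.

Choose unit vectors $\zeta_j$ with $\|P_jA_j\zeta_j\|\ge d^{-q}$. Gram–Schmidt applied to the columns $R_jP_0A_j\zeta_j$ gives
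$$\operatorname{vol}_t(\mathbf A)\ge d^{-qt}\prod_{j<t}R_j .$$
Block Gram–Schmidt applied to $\mathbf B$ gives $\det(\mathbf{BB}^\top)^{1/2}\ge d^{-qrt}$. Since $\|\mathbf B\|_2\le d$, the pseudoinverse satisfies $\mathbf{BB}^+=I$ and $\operatorname{vol}_t(\mathbf B^+)\le d^{(q+1)rt}$. Therefore
$$d^{-qt}\prod_{j<t}R_j\le\operatorname{vol}_t(\mathbf{AB})\operatorname{vol}_t(\mathbf B^+)\le\|W_t-W^\star\|_2^t\;d^{(q+1)rt}. \qquad∎$$

*Proof of Theorem 3.5.* Normalize $\|W^\star\|=1$, so that $R_0\asymp1$. Fix $t$ and put $\varepsilon=\|W_t-W^\star\|$. Let $t_*$ be the first index $j$ such that $R_j\le\varepsilon$ or $j=t$. We may assume $t_*\ge1$, since otherwise $\varepsilon\gtrsim1$. By Lemma A.2(ii),
$$\|W_j-W^\star\|\lesssim R_j\quad(j<t_*),\qquad \|W_{t_*}-W^\star\|\lesssim\varepsilon .$$

Put $x_j=\log(1/R_j)$ for $j<t_*$, and $\bar x_j=j^{-1}\sum_{i<j}x_i$. For $1\le j<t_*$ with $j\le T_0$, Lemma A.5 gives $x_j\le\bar x_j+C\ell$. Hence
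$$\bar x_{j+1}=\bar x_j+\frac{x_j-\bar x_j}{j+1}\le\bar x_j+\frac{C\ell}{j+1}.$$
It follows that $\bar x_j\lesssim\ell\log(2j)$ for $j\le\min(t_*,T_0)$.

If $t_*>T_0$, then $x_{T_0}\lesssim\ell^2$. This contradicts the exponential decay of the residual, which gives $x_{T_0}\gtrsim\ell^{5/2}$. So $t_*\le\min(t,T_0)$, and Lemma A.5 at time $t_*$ yields
$$\log(1/\varepsilon)\le\bar x_{t_*}+C\ell\lesssim\ell\log\big(2\min(t,T_0)\big).$$
Finally, $T_0\le\rho^2$. ∎

## Appendix B. Convergence Analysis

We condition on regular data and on their division among the clients. Fix a cycle $t$, condition on its past, and write
$$\theta=(A,B),\qquad w=z_t/R_t-\mathcal X(AB),\qquad g(\theta)=\tfrac12\|w\|^2,\qquad h=\eta E,\qquad \kappa=d^8\tau^{-1/6}.$$
By taking $p_0$ large, we can make $h$ and $\kappa$ smaller than any prescribed power of $1/d$.

### B.1 Technical Lemmas

We have $g^{(k)}=\frac K2\|w^{(k)}\|^2$, and
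$$-\nabla_Ag^{(k)}=K(\mathcal X^*w^{(k)})B^\top,\qquad -\nabla_Bg^{(k)}=KA^\top(\mathcal X^*w^{(k)}).$$
Recall that $K\le d^2$. On a ball of constant radius, $\|\nabla g^{(k)}\|\lesssim d^3\|w^{(k)}\|$ and $\nabla g^{(k)}$ is $O(d^4)$-Lipschitz. The local iterates thus stay within $2h\|\nabla g^{(k)}(\theta)\|$ of $\theta$, and client $k$ returns
$$\theta-h\nabla g^{(k)}(\theta)+O\big(h^2d^7\|w^{(k)}\|\big). \tag{5}$$

On the same ball, Lemma A.1(a) gives $\|\nabla g\|\lesssim\|w\|$ and $\|\nabla^2g\|_2\lesssim1$. One round changes $w$ by at most
$$Chd^3\|w\|\le d^{-2}\|w\|. \tag{6}$$
In particular, the residual does not vanish.

**Lemma B.1 (One cycle).** *With conditional probability at least $1-d^{-5}$, the following hold.*

*(a) In every round, $\|\theta\|\lesssim1$ and $\sigma_r(A)\ge\beta/2$.*

*(b) After every round from $\tau$ onward, $Y=R_tAB$ satisfies $R_t^2-\|z_t-\mathcal XY\|^2\ge\|G_t\|_2^2/12$.*

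*(c) The final factors satisfy $\|A_t^\top G_{t+1}\|+\|G_{t+1}B_t^\top\|\lesssim d^{-60}R_{t+1}+e^{-d}R_t$.*

*Proof.* Continue the process for $2\tau$ rounds, so that it is independent of $\tau_t$. Stop it if it leaves a ball of large constant radius. Let $g_{\mathcal K}$ be the average of $g^{(k)}$ over the selected clients. Its conditional mean is $g$.

*Descent and boundedness.* By (5), one round $\theta\mapsto\theta^+$ satisfies
$$\log g(\theta^+)\le\log g(\theta)-h\frac{\langle\nabla g,\nabla g_{\mathcal K}\rangle}{g}+Ch^2d^7 .$$
The martingale differences $h\langle\nabla g,\nabla g_{\mathcal K}-\nabla g\rangle/g$ and $h(\nabla g_{\mathcal K}-\nabla g)$ are $O(hd^3)$. Note that $h\sqrt\tau=\tau^{-1/6}$. By Azuma's maximal inequality, applied coordinatewise, all their partial sums are at most $\kappa/4$ with probability at least $1-e^{-d}$. On this event, for $i\le j$,
$$\log g(\theta_j)+h\sum_{l=i}^{j-1}\frac{\|\nabla g(\theta_l)\|^2}{g(\theta_l)}\le\log g(\theta_i)+\kappa . \tag{7}$$

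Since $A^\top\nabla_Ag_{\mathcal K}=(\nabla_Bg_{\mathcal K})B^\top$, the matrix $A^\top A-BB^\top$ changes by only $O(h^2d^7)$ per round. Its initial eigenvalues lie in $[0.9\beta^2,1.1\beta^2]$ with probability at least $1-e^{-cd}$. Thus, throughout the cycle,
$$\tfrac12\beta^2I\preceq A^\top A-BB^\top\preceq2\beta^2I .$$
By (7), $g\le1$, so $\|AB\|\lesssim1$. Moreover, $\|BB^\top\|^2\le\operatorname{tr}(A^\top ABB^\top)=\|AB\|^2$. These bounds control $\|\theta\|$ independently of the stopping radius. The process is therefore never stopped, and (a) holds.

*Stationarity.* Apply (7) up to the last round with $\|w\|\ge e^{-d}$. At most $O(d^{121}/h)$ rounds can have both $\|w\|\ge e^{-d}$ and $\|\nabla g\|>d^{-60}\|w\|$. The round $\tau_t$ is one of them with probability $O(d^{121}\tau^{-1/3})\le d^{-6}$. In all other rounds, $\|\nabla g\|\lesssim d^{-60}\|w\|+e^{-d}$. This proves (c).

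*Progress.* We first follow the gradient flow $\dot\theta=-\nabla g(\theta)$ from the initial point $\theta_0$. Identify $\theta$ with $\binom{A}{B^\top}$, and put
$$\mathcal G=\frac1{R_t}\begin{pmatrix}0&G_t\\G_t^\top&0\end{pmatrix},\qquad \sigma=\|\mathcal G\|_2\in[d^{-1/2},2].$$
By Lemma A.1(a), $-\nabla g=\mathcal G\theta+O(\|\theta\|^3)$. Except with probability $O(d^{-11/2})$, the squared component of $\theta_0$ along a top eigenvector of $\mathcal G$ is at least $d^{-12}\|\theta_0\|^2$.

The function $x\mapsto\log\|e^{x\mathcal G}\theta_0\|^2$ is convex, and its derivative is twice the Rayleigh quotient of $e^{x\mathcal G}\theta_0$. At time $x_1=24\ell/\sigma$, that quotient is therefore at least $3\sigma/4$. Until then, $\|e^{x\mathcal G}\|_2\le d^{24}$. Duhamel's formula bounds the distance between the linear and nonlinear flows by $O(d^{97}\|\theta_0\|^3)=O(d^{-3}\|\theta_0\|)$.

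Define
$$\omega=\|\theta\|^2,\qquad V=\tfrac12\|\mathcal X(AB)\|^2\le\omega^2/4,\qquad \Gamma=\tfrac12-g=\tfrac12\langle\theta,\mathcal G\theta\rangle-V .$$
At time $x_1$ we obtain $\beta^2\lesssim\omega\lesssim d^{-52}$ and $\Gamma/\omega\ge\sigma/3$. Along the flow,
$$\dot\omega=4(\Gamma-V),\qquad \dot\Gamma=\|\dot\theta\|^2\ge\frac{\dot\omega^2}{4\omega}=\frac{\dot\omega(\Gamma-V)}{\omega}.$$
Hence $\Gamma/\omega+\omega/4$ is nondecreasing while $\dot\omega\ge0$. By continuity, as long as $\omega\le\sigma/3$, we have $\Gamma/\omega\ge\sigma/4$ and $\dot\omega\ge2\sigma\omega/3$. So at some time $x_2\lesssim\ell/\sigma$, the flow reaches $\omega=\sigma/3$ with $\Gamma\ge\sigma^2/12$.

On the ball $\{\omega\le\sigma\}$, the gradient $\nabla g$ is $O(\sigma)$-Lipschitz. By (5), the martingale bound and the discrete Gronwall inequality, the iterate $\theta_i$ stays within $C\kappa e^{C\sigma x_2}\le\kappa d^C$ of the flow at time $ih$, for all $ih\le x_2$. This $C$ does not depend on $p$. For large $p_0$, we thus have $g\le\frac12-\sigma^2/20$ at some round before $\tau$. By (7), $g\le\frac12-\sigma^2/24$ from then on, which is (b). ∎

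The next lemma shows that client sampling creates new directions, provided that the residual is not concentrated on a few samples. Put $\gamma=h\beta d^{-10}$.

**Lemma B.2 (One round).** *Let $n\le d/\ell^4$. Suppose that a round starts with $\|\theta\|\lesssim1$, $\sigma_r(A)\ge\beta/2$, $\|B\|_2\ge\beta$ and $[w]\ge e^{-\ell^2}$. Let $P,Q$ be orthogonal projections, chosen before the round, whose kernels have dimension at most $m_0/2$. With conditional probability at least $1-d^{-5}$, the averaged factors satisfy*
$$\|PA^+\|_2\ge\gamma[w],\qquad \sigma_r(B^+Q)\ge\gamma[w].$$

*Proof.* Select the clients by drawing a uniform pairing and tossing one fair coin per pair. Condition on the pairing, and fix a unit vector $\zeta\in\mathbb R^r$. For a pair $\{k,k'\}$, put $\tilde w=w^{(k)}-w^{(k')}$. By (5), changing its coin changes $(B^+)^\top\zeta$ by plus or minus a vector
$$D=2h(\mathcal X^*\tilde w)^\top A\zeta+O(h^2d^7\|\tilde w\|),$$
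which does not depend on the other coins.

Let $\mathcal S$ be any subspace of dimension at most $m_0$. Apply Lemma A.1(f) with $v=A\zeta/\|A\zeta\|$. The exceptional pairs hold at most $2nm_1\le c_0N$ samples, so the remaining pairs carry norm at least $[w]$. One of them has $\|\tilde w\|\ge[w]/d$, and for that pair
$$\operatorname{dist}(D,\mathcal S)\ge(h\beta d^{-7}-Ch^2d^7)\|\tilde w\|\ge4\gamma[w].$$

Start with $\mathcal S=\ker Q$ and repeatedly adjoin the vector just found. This gives $m=\lfloor m_0/2\rfloor$ distinct pairs, each with its vector at distance at least $4\gamma[w]$ from the preceding span. Condition on all other coins. The $2^m$ possible values of $Q(B^+)^\top\zeta$ are pairwise at least $4\gamma[w]$ apart, as one sees from the last coin on which two outcomes differ. At most one has norm below $2\gamma[w]$.

Take a union bound over a $c\gamma[w]$-net of vectors $\zeta$. The net has at most $e^{2r\ell^2}$ points, while $m\gtrsim\ell^{11}$. This proves the claim for $B^+$. For $A^+$, repeat the argument for $A^+\zeta$ with one unit vector $\zeta$ satisfying $\|B^\top\zeta\|\ge\beta$. ∎

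### B.2 Proof of Theorem 4.1

A union bound makes Lemma B.1 valid in all $T=d^3$ cycles. Part (b) gives (A.1). If $(\sigma,u,v)$ is a singular triple of $\Delta_t$ with $\sigma>R_t/d$, then $u=R_tA_tB_tv/\sigma$. Parts (a) and (c) give $\|G_{t+1}^\top u\|\lesssim d^{-59}R_t$, and the same bound holds for $\|G_{t+1}v\|$. This proves (A.2).

Now assume (3). Let $Y_t=R_tAB$ be the adapter just before the last round of cycle $t$, and put $z_t^-=z_t-\mathcal XY_t$. By Lemmas B.1(b) and A.2(i),
$$\|Y_t\|\gtrsim R_t/\sqrt\rho,\qquad \langle G_t,Y_t\rangle\gtrsim\|G_t\|_2\|Y_t\|. \tag{8}$$
In particular, $\|B\|_2\ge\beta$ before that round.

For each $t<T_0$, we apply Lemma B.2 twice to the last round, conditionally on $\tau_t$ and on everything before that round. We discard the events on which its hypotheses hold and its conclusion fails. They have total probability at most $2T_0d^{-5}$.

The first application uses $P_t$ and $Q_t$. Their kernels have dimension at most $\operatorname{rank}W^\star+rT_0\le m_0/2$. It gives (A.3) with $d^{-q}\le\gamma\delta$, provided that
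$$[z_t^-]\ge\delta R_t\quad\text{for all }t<T_0,\qquad\text{where }\delta=\beta\gamma d^{-2}. \tag{9}$$

The second application serves to prove (9). Consider the set
$$\mathcal M_t=\big\{M:\ \operatorname{rank}M\le2r,\ \ [z_t-\mathcal XM]\le2\delta\|z_t^-\|\big\},$$
which is determined before the last round. If it is nonempty, fix $M_t\in\mathcal M_t$. Apply Lemma B.2 with $Q=Q'_t$, the projection onto the orthogonal complement of the rows of $M_t$.

We prove (9) by induction. For $t=0$, we have $z_0^-=\mathcal X(W^\star-Y_0)$. Lemma A.1(e) gives $[z_0^-]\ge\sigma_{r+1}(W^\star)/2\ge\delta R_0$.

Let $t\ge1$. By (6) and the induction hypothesis,
$$\|z_t-z_{t-1}^-\|\le2d^{-2}R_t,\qquad R_t\ge\delta R_{t-1}/2 .$$

*Case 1: $[z_t]\le R_t/d$.* By Lemma A.1(e) and (8),
$$[z_t]+[z_t^-]\ge\|Y_t\|/2\gtrsim R_t/\sqrt\rho .$$
Hence $[z_t^-]\ge R_t/d$, and (9) holds.

*Case 2: $[z_t]>R_t/d$.* Then $[z_{t-1}^-]\ge R_t/(2d)\ge e^{-\ell^2}R_{t-1}$. Suppose that $[z_t^-]<\delta R_t$. Since
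$$z_t^-=z_{t-1}-\mathcal X(\Delta_{t-1}+Y_t),$$
the matrix $\Delta_{t-1}+Y_t$ belongs to $\mathcal M_{t-1}$. By Lemma A.1(e), it is within $16\delta R_t$ of $M_{t-1}$. Combining this with the second application of Lemma B.2 gives
$$\|(\Delta_{t-1}+Y_t)Q'_{t-1}\|\le16\delta R_t,\qquad \sigma_r(\Delta_{t-1}Q'_{t-1})\ge\frac{\beta\gamma R_t}{4d}.$$

Every unit vector in the column space of $A_{t-1}$ is therefore within $64/d$ of the column space of $Y_t$. The first space has dimension $r$, and the second has dimension at most $r$. So their orthogonal projections $\Pi_A$ and $\Pi_Y$ satisfy $\|\Pi_A-\Pi_Y\|_2\le64/d$.

However, the previous cycle left almost no gradient in that column space. By Lemma B.1(a,c),
$$\|\Pi_AG_t\|_2\lesssim\beta^{-1}\big(d^{-60}R_t+e^{-d}R_{t-1}\big)\lesssim\|G_t\|_2/d .$$
It follows that
$$\langle G_t,Y_t\rangle=\langle\Pi_YG_t,Y_t\rangle\lesssim\|G_t\|_2\|Y_t\|/d,$$
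which contradicts (8). This proves (9), and hence Assumption 3.4.

The total failure probability is at most $e^{-cd}+(T+2T_0)d^{-5}\le1/d$. ∎
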